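# Deriving the Maximum Causal Entropy Policy via a Telescoping Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central theorem of Ziebart, Bagnell & Dey (2010) states that the policy of greatest causal entropy under feature constraints obeys a softmax Bellman recursion. The usual proofs recast the problem as a convex program and obtain the feature weights by duality. This work gives a short direct proof. One explicit perturbation of the policy makes the constraints exactly linear. The weights then come from linear algebra, and the recursion from the fact that probabilities sum to one. The argument uses no convexity, duality theorem, or information inequality. It allows history-dependent policies and applies to continuous as well as finite spaces.

## 1. Introduction

The principle of maximum causal entropy (Ziebart et al., 2010) adapts the maximum entropy method of Jaynes (1957) to an agent that observes a stochastic environment one step at a time. Its usefulness rests on Theorem 1 of that paper: among all policies with prescribed feature expectations, the most uncertain one is computed by a softened value iteration with some weight vector $\theta$.

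The difficult part of this theorem is the existence of $\theta$. Feature expectations involve products of action probabilities, so the problem is not convex in the policy. The original proof passes to causally conditioned probabilities, applies Slater's condition, and differentiates a Lagrangian (see also Ziebart, 2010; Ziebart et al., 2013). Later work on this and related problems uses a convex program over occupancy measures (Ho & Ermon, 2016; Neu et al., 2017; Schlaginhaufen & Kamgarpour, 2023). The compressed derivation of Gleave & Toyer (2022) keeps Markov policies as its variables, notes the non-convexity, and adopts the dual solution as the primal one.

The shortest complete route we know takes $\theta$ from duality and then solves an entropy-regularized control problem with the soft suboptimality identity (Mei et al., 2020; Schlaginhaufen & Kamgarpour, 2026). That identity quickly verifies a softmax policy that already matches the features, but does not by itself supply one.

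This work proves the theorem without a convex reformulation or an auxiliary control problem. We perturb all of the optimal policy's decisions at once, by factors whose product telescopes, and read off the result from one first-order expansion. The whole proof is in Sections 2.2 and 2.3 and relies on no cited result.

## 2. Maximum Causal Entropy without Duality

We fix notation, construct the perturbation, and prove the theorem. We then discuss its hypotheses and recover the accompanying guarantees.

### 2.1. Preliminaries

States and actions alternate as $S_1,A_1,\dots,S_T,A_T$. The distribution of $S_1$ and the dynamics $P(S_{t+1}\mid S_t,A_t)$ are given. A *policy* specifies action probabilities $\pi_t(a\mid X_t)$ for each history $X_t=(S_{1:t},A_{1:t-1})$. We abbreviate the random variables
$$
\pi_t=\pi_t(A_t\mid X_t),\qquad \pi=\prod_{t=1}^T\pi_t=P(\mathbf A^T\,\|\,\mathbf S^T),
$$
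and also write $\pi$ for the policy. The probability of a trajectory is $\pi$ times the fixed factor $P(\mathbf S^T\|\mathbf A^{T-1})$.

Given features $\mathcal F=\sum_t F(S_t,A_t)\in\mathbb R^k$ and an empirical target $c$, the problem is to
$$
\text{maximize }\; H(\pi)=-E_\pi[\log\pi]\quad\text{subject to}\quad E_\pi[\mathcal F]=c. \tag{1}
$$
A policy has *full support* if, almost surely, $\pi_t(a\mid X_t)>0$ for every action $a$ and time $t$.

The reader may take all sets to be finite, so that "almost surely" means "at every history of positive probability." Sections 2.2 and 2.3 also hold on standard Borel spaces, under the following conventions:

- Functions are measurable, and sums are integrals.
- Policies are densities with respect to a $\sigma$-finite measure, and "every action" means almost every action.
- Equation 1 ranges over the policies under which $\mathcal F$ and $\log\pi$ are integrable.

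### 2.2. A Telescoping Perturbation

Fix a policy $\pi$ and write $E=E_\pi$. Call a bounded function $g_t(X_t,A_t)$ *centered* if $\sum_a\pi_t(a\mid x)\,g_t(x,a)=0$ for every history $x$. Given centered $g_1,\dots,g_T$, let $G_t=g_1+\dots+g_t$ and $G_0=0$. We call $G=G_T$ a *score*. Scores have mean zero and form a vector space.

For small $|\varepsilon|$, define
$$
\pi^\varepsilon_t=\pi_t\,\frac{1+\varepsilon G_t}{1+\varepsilon G_{t-1}}. \tag{2}
$$
This is a policy: it is nonnegative, and it sums to one over $A_t$ because $G_{t-1}$ is a function of $X_t$ and $g_t$ is centered. Its product telescopes, so
$$
\pi^\varepsilon=(1+\varepsilon G)\,\pi,\qquad E_{\pi^\varepsilon}[Y]=E[(1+\varepsilon G)Y] \tag{3}
$$
for every integrable $Y$.

The denominator in Equation 2 is what makes the proof short. The more obvious perturbation $\pi_t(1+\varepsilon g_t)$ changes feature expectations by a polynomial of degree up to $T$ in $\varepsilon$. Under Equation 2 the change is linear, so a direction that is feasible to first order is exactly feasible.

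### 2.3. The Form of the Optimal Policy

**Theorem 1.** *Let $\pi$ solve Equation 1 and have full support. On infinite spaces, assume also that each $F(S_t,A_t)$ and $\log\pi_t$ is integrable under $\pi$. Then there is a $\theta\in\mathbb R^k$ such that, almost surely,*
$$
\pi_t(a\mid X_t)=e^{Q_t(S_t,a)-V_t(S_t)}
$$
*for every action $a$ and time $t$, where $V_{T+1}=0$ and*
$$
\begin{aligned}
Q_t(s,a)&=\theta^\top F(s,a)+\sum_{s'}P(s'\mid s,a)\,V_{t+1}(s'),\\
V_t(s)&=\log\sum_a e^{Q_t(s,a)}.
\end{aligned}\tag{4}
$$

In the notation of Ziebart et al. (2010), $Q_t=\log Z_{A_t|S_t,\theta}$ and $V_t=\log Z_{S_t,\theta}$.

*Proof.* **The weights.** For any score $G$, Equation 3 gives
$$
\begin{aligned}
E_{\pi^\varepsilon}[\mathcal F]&=c+\varepsilon E[G\mathcal F],\\
H(\pi^\varepsilon)&=H(\pi)-\varepsilon E[G\log\pi]-E[(1+\varepsilon G)\log(1+\varepsilon G)].
\end{aligned}
$$
The last term is $O(\varepsilon^2)$, since $G$ is bounded with mean zero. If $E[G\mathcal F]=0$, then $\pi^\varepsilon$ is feasible for both signs of $\varepsilon$, and optimality forces $E[G\log\pi]=0$.

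Hence $E[G\mathcal F]\mapsto E[G\log\pi]$ is a well-defined linear function on a subspace of $\mathbb R^k$. It is the inner product with some $\theta$, so
$$
E\big[G\,(\theta^\top\mathcal F-\log\pi)\big]=0\quad\text{for every score }G. \tag{5}
$$

**The recursion.** Let $R_t=\sum_{u\ge t}\big(\theta^\top F(S_u,A_u)-\log\pi_u\big)$. Apply Equation 5 to the one-term score $G=\varphi-E[\varphi\mid X_t]$, where $\varphi$ is any bounded function of $(X_t,A_t)$. The terms with $u<t$ are functions of $X_t$ and drop out, leaving $E\big[\varphi\,(R_t-E[R_t\mid X_t])\big]=0$. Since $\varphi$ is arbitrary,
$$
E[R_t\mid X_t,A_t]=E[R_t\mid X_t]. \tag{6}
$$

We show by backward induction that $E[R_t\mid X_t]=V_t(S_t)$, starting from $R_{T+1}=V_{T+1}=0$. Given this at time $t+1$, the left side of Equation 6 equals $Q_t(S_t,A_t)-\log\pi_t$. By full support, therefore,
$$
\pi_t(a\mid X_t)=e^{Q_t(S_t,a)-E[R_t\mid X_t]}\quad\text{for every action }a.
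$$
Summing over $a$ gives $E[R_t\mid X_t]=V_t(S_t)$. This completes the induction and proves the formula. □

On infinite spaces, the same induction shows that $V_t(S_t)$ is integrable and that the integrals in Equation 4 converge almost surely. Their values on the remaining null sets may be set to zero. The proof needs no linear independence of the features, and the Markov property of the solution is one of its conclusions. Table 1 compares its ingredients with those of the earlier routes.

*Table 1. What each route to Theorem 1 must prove or cite.*

| Route | To obtain $\theta$ | To obtain the recursion |
|---|---|---|
| Original Lagrangian | Linear description of causality, concavity, Slater's theorem | Differentiation of the Lagrangian, then substitution |
| Occupancy measures | Reduction to Markov policies, flow characterization, optimality conditions for conditional entropy | Elimination of the flow multipliers |
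| Soft suboptimality | Strong duality, or attainment of the dual optimum and a gradient formula | Value telescoping and Gibbs' inequality |
| This work | Equation 2 and linear algebra in $\mathbb R^k$ | Conditioning and normalization |

The components of the argument have precedents. The closest is Csiszár (1975), who identifies the density of an information projection by bounded multiplicative perturbations; our derivation of Equation 5 is a causal version of his argument. Sums of centered terms are the scores of policy gradient methods (Williams, 1992) and of semiparametric statistics (van der Laan & Robins, 2003). Recovering a policy from ratios of successive weights is the device of the sequence form (von Stengel, 1996). Equation 6 is the stationarity condition that Ziebart et al. (2010) derive from their Lagrangian. Our contribution is to combine these through Equation 2 into a direct proof, which we have not seen elsewhere.

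### 2.4. Hypotheses and Guarantees

Like the original theorem, Theorem 1 describes a solution that is assumed to have full support. For finite problems, it suffices that *some* feasible policy has full support, which is Slater's condition. The two results of this section are standard and play no part in the proof above. We include them to cover that form of the hypothesis and the remaining theorems of the original paper.

**Theorem 2.** *If the spaces are finite and Equation 1 is feasible, then a solution exists and its trajectory distribution is unique. It has full support whenever some feasible policy does.*

*Proof.* Let $q=P(\mathbf S^T\|\mathbf A^{T-1})$ and $\eta(x)=-x\log x$, so that $H(\pi)=\sum q\,\eta(\pi)$, summed over trajectories. This is continuous on the compact set of feasible policies, so a solution $\pi$ exists.

Let $\rho$ be feasible, let $0<\lambda<1$, and put $w_t=(1-\lambda)\pi_1\cdots\pi_t+\lambda\rho_1\cdots\rho_t$, with $w_0=1$. Since $w_t$ sums over $A_t$ to $w_{t-1}$, the ratios $w_t/w_{t-1}$ form a policy (taken uniform where $w_{t-1}=0$). Its product is $(1-\lambda)\pi+\lambda\rho$, so it is feasible.

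If $\rho$ is also a solution, strict concavity of $\eta$ forces $q\pi=q\rho$. If $\pi=0$ on a trajectory with $q\rho>0$, mixing gains order $\lambda\log(1/\lambda)$ there and loses $O(\lambda)$ elsewhere, contradicting optimality for small $\lambda$. Thus $\pi$ reaches every trajectory that $\rho$ does. □

For any $\theta$, let $\pi_\theta$ be the policy defined by Equation 4, and let $v(\theta)=E[V_1(S_1)]$.

**Theorem 3.** *Let the spaces be finite. Any feasible $\pi_\theta$ solves Equation 1 and minimizes, over policies $\sigma$, the worst-case log-loss $\sup_{\rho\text{ feasible}}E_\rho[-\log\sigma]$. For every $\theta$, the dual objective $\theta^\top c-v(\theta)$ has gradient $c-E_{\pi_\theta}[\mathcal F]$.*

*Proof.* For any policy $\rho$, Gibbs' inequality and Equation 4 give
$$
H(\rho)\le E_\rho[-\log\pi_\theta]=\sum_tE_\rho\big[V_t(S_t)-Q_t(S_t,A_t)\big]=v(\theta)-\theta^\top E_\rho[\mathcal F], \tag{7}
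$$
with equality at $\rho=\pi_\theta$. If $\pi_\theta$ is feasible, the right side equals $H(\pi_\theta)$ for every feasible $\rho$. So $\pi_\theta$ is a solution, and its worst-case loss is $H(\pi_\theta)$. By Gibbs' inequality, every $\sigma$ loses at least this much against $\rho=\pi_\theta$.

Finally, Equation 7 shows that the smooth function $\theta'\mapsto v(\theta')-\theta'^\top E_{\pi_\theta}[\mathcal F]$ is minimized at $\theta$. Hence $\nabla v(\theta)=E_{\pi_\theta}[\mathcal F]$. □

## 3. Applications

We now apply the argument in three settings: continuous control, history-dependent systems, and problems whose solutions lack full support.

### 3.1. Linear-Quadratic Control

Suppose that states and actions are real vectors, entropy is taken with respect to Lebesgue measure, the dynamics are linear with Gaussian noise, and the features are quadratic. Theorem 1 applies directly to any solution with positive densities, finite second moments, and integrable log-densities.

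If $V_{t+1}$ is quadratic, so is $Q_t$. The theorem makes $\int e^{Q_t(s,a)}\,da$ finite for some $s$, which forces the action block of $Q_t$ to be negative definite. Then $V_t$ is quadratic as well. By induction, the solution is Gaussian with mean affine in the state. No infinite-dimensional duality theory is needed.

### 3.2. History Dependence and Partial Observability

Markov dynamics and additive features involve no loss of generality. For arbitrary causal dynamics, take the history $X_t$ as the state. For an arbitrary feature vector $\mathcal F$ of the trajectory, let $F$ be zero before time $T$ and equal to $\mathcal F$ at time $T$. Theorem 1 then gives the recursion on histories.

For a partially observed system, use histories of observations and actions, and replace $\mathcal F$ by its conditional expectation given the complete observed trajectory. This expectation does not depend on the policy, because the policy's factors cancel in Bayes' rule.

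### 3.3. Solutions without Full Support

Some support condition is necessary. With $T=1$, actions $\{0,1\}$, $F(s,a)=a$, and $c=0$, the only feasible policy is deterministic, and no finite $\theta$ produces it.

Our proof uses full support only to extend its last display to every action. Without that assumption, the display still holds for the actions with $\pi_t(a\mid X_t)>0$, and their probabilities still sum to one. Taking histories as states, *every* solution meeting the integrability condition therefore obeys Equation 4 for a finite $\theta$, with each softmax restricted to the actions that the solution uses at that history.

## 4. Conclusion and Future Work

We derived the softmax form of the maximum causal entropy policy from a single perturbation that keeps the policy causal and the constraints linear. The same proof covers finite, continuous, and partially observed problems. On infinite spaces it describes a solution but does not assert that one exists. The backward induction also requires a finite horizon, and it would be useful to find an equally short argument for discounted and average-reward problems.
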